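\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cS{\mathcal{S}}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}

\begin{document}

\title{Bounding the core of games on distributive lattices\\ without emptying it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the feasible coalitions are the downsets of a partial order (hierarchy) on
$n$ players, the core of a game may be unbounded. It can be made bounded by
turning $h$ of its inequalities into equalities, where $h$ is the height of the
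hierarchy, but this may also make it empty. We ask how many equalities are
needed, for the worst game with a nonempty core, if the result must be both
bounded and nonempty. Among hierarchies of height $h\geq 2$ with a least and a
greatest player, the worst case is of order $h\log(2n/h)$. For such hierarchies
of height two, the number lies between $(\frac14-o(1))\log_2 n$ and
$\log_2 n+2$. The proof gives regular triangulations of the $m$-cube in which
every interior simplex has $\Omega(\log m)$ vertices, and this order is best
possible. For any hierarchy other than an antichain, we express the number
needed by one 0-1 game in terms of dijoins, and show that no game needs more
than $2\ln n$ times as many. Lastly, every hierarchy without isolated players
has a game needing at least $(1-o(1))\ln n/\ln\ln n$ equalities.
\end{abstract}

\section{Introduction}
The core of a cooperative game consists of the ways of sharing the total worth
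against which no coalition can object. If only some coalitions can form, there
are fewer objections, and the core may contain arbitrarily large payoffs. This
happens for the games with precedence constraints of Faigle and Kern
\cite{fake}, where the players are partially ordered and the feasible coalitions
form the distributive lattice of downsets.

Grabisch and Xie \cite{grxi} proposed to remove these payoffs by requiring some
coalitions to receive exactly their worth. A collection of coalitions which
makes the core bounded in this way is called \emph{normal}, and the resulting
face is the \emph{restricted core}. Grabisch \cite{gra} proved that the smallest
normal collections have $h$ members, where $h$ is the height of the hierarchy.
Grabisch and Sudh\"olter then studied the union of all restricted cores
\cite{grsu12}, and the normal collections which are needed to obtain this union
for superadditive and for convex games \cite{grsu14}.

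Normality does not depend on the game, but nonemptiness of the restricted core
does. An empty set is bounded, and it is of no use as a solution. This leads to
a question which does not seem to have been considered: \emph{Given a game with
a nonempty core, how many inequalities must be turned into equalities so that
the core becomes bounded and remains nonempty?} For convex games the answer is
still $h$, by the results of \cite{gra} on the restricted Weber set. We study
the worst case over all games on a given hierarchy, denoted by $\nu^*$, and
prove the following.
\begin{itemize}
\item If there are a least and a greatest player, then
  $\nu^*\leq 2h\log_2(2n/h)$. This is attained up to an absolute constant for
  all $n>h\geq 2$. When, in addition, consecutive levels are completely joined,
  we determine $\nu^*$ up to an absolute constant from the sizes of the levels.
\item For any hierarchy other than an antichain, $\mu\leq\nu^*\leq 2\mu\ln n$.
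  Here $\mu$ is a combinatorial parameter, which is exactly the number of
  equalities needed by one explicit game.
\item If no player is isolated, then $\nu^*\geq(1-o(1))\ln n/\ln\ln n$, however
  small the height may be.
\end{itemize}

The main difficulty is the logarithmic lower bound, which already appears at
height two. There the problem is to triangulate the $m$-cube without small
interior simplices. The closest earlier result that we know is due to Develin
\cite{dev}, who solved the corresponding problem for the second hypersimplex in
his study of tight spans. The regular triangulations of the 4-cube were
classified in \cite{hsyy}. Nill and Padrol \cite{nipa} discuss the problem for
general polytopes and recall an estimate through the $g$-polynomial, which
cannot guarantee an interior simplex with fewer than $m/2$ vertices. We show
that the right order for the cube is $\log m$.

Section~\ref{sec:prel} fixes the notation and gives an algorithm producing a
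nonempty restricted core. Section~\ref{sec:bt} treats hierarchies with a least
and a greatest player, and contains the main construction.
Section~\ref{sec:gene} deals with arbitrary hierarchies. Braces around
singletons are often dropped.

\section{Preliminaries}\label{sec:prel}
\subsection{Games on distributive lattices}
A \emph{hierarchy} is a partially ordered set $(N,\leq)$ of $n\geq 2$ players. A
\emph{coalition} is a downset of $N$, and $\cO(N)$ is the set of coalitions. A
coalition is \emph{proper} if it differs from $\emptyset$ and $N$. A \emph{game}
is a function $v:\cO(N)\to\bR$ with $v(\emptyset)=0$. Writing
$x(S)=\sum_{i\in S}x_i$, its \emph{core} is
\[
\cC(v):=\{x\in\bR^N\mid x(S)\geq v(S)\ \text{for all } S\in\cO(N),\ x(N)=v(N)\}.
\]
The game is \emph{balanced} if its core is nonempty. A coalition $S$ is
\emph{tight} at $x$ if $x(S)=v(S)$.

An \emph{arc} is a pair $(j,i)$ such that $i$ covers $j$. The arcs form the
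Hasse diagram. We denote their set by $E$ and their number by $r$. The height of
a player is the largest number of arcs of a directed path ending at this player.
The players of height $t$ form the \emph{level} $L_t$, of size $n_t$, for
$t=0,\dots,h$. A player is \emph{isolated} if it belongs to no arc.

Let $1_S$ be the indicator vector of $S$. For an arc $e=(j,i)$ put
$z_e:=1_j-1_i$, and for $A\subseteq E$ put $z_A:=\sum_{e\in A}z_e$. By a theorem
of Tomizawa (see \cite[Theorem 1]{gra}), the recession cone $\cC(0)$ of the core
is generated by the vectors $z_e$, $e\in E$.

\subsection{Cuts and dijoins}
The \emph{cut} of a coalition $S$ is
$\delta(S):=\{(j,i)\in E\mid j\in S,\ i\notin S\}$. We say that $S$ \emph{kills}
the arcs of its cut. Since $S$ is a downset,
\begin{equation}\label{eq:z}
z_A(S)=|A\cap\delta(S)|.
\end{equation}
If the Hasse diagram is connected, all proper coalitions have nonempty cuts.
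Every game is then balanced: add a large multiple of $z_E$ to any $x$ with
$x(N)=v(N)$.

A \emph{dijoin} is a set of arcs meeting every nonempty cut. We shall use the
weighted form of the Lucchesi--Younger theorem \cite{luyo}, \cite[Ch.~55]{sch}.
For a disconnected diagram, it is applied to each component.
\begin{theorem}[Lucchesi and Younger]\label{th:ly}
Let $g$ be a nonnegative integer function on $E$. The minimum of
$g(J):=\sum_{e\in J}g(e)$ over all dijoins $J$ is the largest $p$ for which
there are coalitions $T_1,\dots,T_p$ with nonempty cuts, not necessarily
distinct, such that each arc $e$ is killed by at most $g(e)$ of them.
\end{theorem}

The \emph{gap} of a function $\ell:N\to\bR$ on an arc $e=(j,i)$ is
$g_\ell(e):=\ell(i)-\ell(j)$. We call $\ell$ a \emph{ranking} if all its gaps
are positive.

\subsection{How to keep the restricted core nonempty}
For a collection $\cN$ of proper coalitions, let $\cC_\cN(v)$ be the set of
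$x\in\cC(v)$ at which all members of $\cN$ are tight. The collection is
\emph{normal} if $\cC_\cN(0)=\{0\}$. This holds if and only if its members kill
all arcs, and it requires $|\cN|\geq h$ \cite[Lemmas 1 and 2]{gra}. For a
balanced game $v$ we define
\[
\nu(v):=\min\{|\cN| \mid \cN\text{ is normal and }\cC_\cN(v)\neq\emptyset\},
\]
and $\nu^*=\nu^*(N)$ is the maximum of $\nu(v)$ over all balanced games.

\begin{remark}
The collection has to depend on the game. Suppose that the hierarchy is
connected and is not a chain, and let $\cN$ be normal. If $\cN$ misses a proper
coalition $U$, take $v(U)=1$ and $v=0$ elsewhere. Then
$\cC_\cN(v)\subseteq\cC_\cN(0)=\{0\}$, so $\cC_\cN(v)$ is empty. If $\cN$
contains all proper coalitions, then $\cC_\cN(v)$ is empty for every nonadditive
game, and such games exist.
\end{remark}

One can however fix a ranking $\ell$ in advance, and use it as a linear
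objective for all balanced games $v$. The last two steps below are the usual
randomized rounding with alteration for covering problems \cite{alsp}.
\begin{quote}
{\sc Algo}
\begin{description}
\item[Step 1] Find $x^*$ maximizing $\langle\ell,x\rangle$ over $\cC(v)$. Find
  dual multipliers $c\in\bR$ and $\lambda_S\geq 0$, for $S$ proper, such that
  $\ell=c1_N-\sum_S\lambda_S1_S$ and $\lambda_S=0$ unless $S$ is tight at $x^*$.
\item[Step 2] Put each coalition $S$ with a nonempty cut in $\cN$,
  independently, with probability $1-\exp(-\lambda_S)$.
\item[Step 3] For each arc not killed in Step 2, add to $\cN$ a coalition $S$
  with $\lambda_S>0$ which kills it.
\end{description}
\end{quote}

\begin{lemma}\label{lem:algo}
{\sc Algo} returns a normal collection $\cN$ with $x^*\in\cC_\cN(v)$. Moreover
$h\leq\nu(v)\leq r$, and for every ranking $\ell$ and every dijoin $J$,
\[
\nu(v)\leq g_\ell(J)+\sum_{e\in E}\exp(-g_\ell(e)).
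\]
\end{lemma}
\begin{proof}
Since $\langle\ell,z_e\rangle<0$ for all $e$, the maximum in Step 1 is attained,
and the multipliers exist by linear programming duality. Taking gaps gives
\begin{equation}\label{eq:dual}
g_\ell(e)=\sum_{S:\,e\in\delta(S)}\lambda_S\qquad(e\in E).
\end{equation}
Thus each arc is killed by a coalition with $\lambda_S>0$, and such a coalition
is tight at $x^*$. This justifies Step 3 and the first assertion. Taking one
such coalition per arc gives $\nu(v)\leq r$, and $\nu(v)\geq h$ by normality.

Summing \eqref{eq:dual} over $J$ shows that the coalitions with nonempty cuts
have total weight at most $g_\ell(J)$. As $1-\exp(-\lambda)\leq\lambda$, this
bounds the expected number of coalitions chosen in Step 2. By \eqref{eq:dual}
again, an arc $e$ survives Step 2 with probability $\exp(-g_\ell(e))$. Hence the
expected size of $\cN$ satisfies the stated bound.
\end{proof}

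\section{Case of hierarchies with a bottom and a top}\label{sec:bt}
In this section there are a least player $a$ (the bottom) and a greatest player
$b$ (the top). Every game is balanced, and $n_0=n_h=1$. We put
\[
\Phi:=\sum_{t=1}^h\log_2(2n_t).
\]

\subsection{An upper bound}
\begin{theorem}\label{th:up}
For a hierarchy with a bottom and a top, $\nu^*\leq2\Phi\leq 2h\log_2(2n/h)$.
\end{theorem}
\begin{proof}
Let $\ell$ take a constant value $\ell_t$ on each level $L_t$, with
$\ell_t-\ell_{t-1}=\ln(2n_{t-1})+\ln(2n_t)$. The arcs of a directed path from
$a$ to $b$ form a dijoin $J$, and $g_\ell(J)=\ell_h-\ell_0=(2\ln2)\Phi$.

For $s<t$ there are at most $n_sn_t$ arcs from $L_s$ to $L_t$, and each of them
satisfies $\exp(-g_\ell(e))\leq4^{s-t}/(n_sn_t)$. By Lemma~\ref{lem:algo},
\[
\nu^*\leq(2\ln2)\Phi+\sum_{0\leq s<t\leq h}4^{s-t}\leq(2\ln2)\Phi+h/3\leq2\Phi,
\]
because $h\leq\Phi$. The second inequality follows from the concavity of the
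logarithm.
\end{proof}

\begin{remark}
Here every game is exact, that is, no single equality empties the core. Indeed,
let $S\neq T$ be proper coalitions. If $i\in T\setminus S$, a directed path from
$i$ to $b$ contains an arc of $\delta(T)\setminus\delta(S)$. If
$i\in S\setminus T$, so does a directed path from $a$ to $i$. Thus
$z_{E\setminus\delta(S)}$ vanishes on $S$ and is positive on all other proper
coalitions. Adding a large multiple of it to any vector at which $S$ and $N$ are
tight gives a core element. The lower bounds of this section therefore hold for
exact games.
\end{remark}

\subsection{Hierarchies of height two}
Let $D_m$ consist of $a$, $b$ and an antichain $M$ of $m\geq 1$ players between
them. Its proper coalitions are the sets $a\cup S$ with $S\subseteq M$. Such a
coalition kills $(a,i)$ when $i\notin S$, and $(i,b)$ when $i\in S$. We first
restate the problem in a form which does not mention payoff vectors.

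Fix $k\geq1$, a finite set $M$ and a family $\cD\subseteq2^M$. Unless otherwise
stated, $\cD=2^M$. A \emph{list} is a sequence $(S_1,\dots,S_k)$ of members of
$\cD$, called its terms, with repetitions allowed. It is \emph{splitting} if
every element of $M$ belongs to some term but not to all terms. A
\emph{mixture} of the list is a random member $X$ of $\cD$ such that
\[
\bP(i\in X)=\frac1k\,|\{t\mid i\in S_t\}|\qquad(i\in M).
\]
For $w:\cD\to\bR$ we write $\overline w:=\frac1k\sum_tw(S_t)$. The list is
\emph{$w$-optimal} if $\bE\,w(X)\leq\overline w$ for every mixture $X$. This
property is unchanged if an affine function $S\mapsto c+x(S)$ is added to $w$.
We call $w$ \emph{$k$-hard} if no splitting list is $w$-optimal.

\begin{lemma}\label{lem:opt}
Let $w,w':\cD\to\bR$.
\begin{enumerate}
\item[(i)] If an affine function is at least $w$ on $\cD$ and equals $w$ on all
  terms of a list, then the list is $w$-optimal.
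\item[(ii)] For all small enough $\varepsilon>0$, every
  $(w+\varepsilon w')$-optimal list is $w$-optimal, and satisfies
  $\bE\,w'(X)\leq\overline{w'}$ for each mixture $X$ with
  $\bE\,w(X)=\overline w$.
\item[(iii)] Suppose that $\cD=2^M$, $M_1\subseteq M$ and
  $w(S)=w_1(S\cap M_1)+w_2(S\setminus M_1)$. Then the trace on $M_1$ of a
  $w$-optimal list is $w_1$-optimal.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $f$ is the affine function, then
$\bE\,w(X)\leq\bE f(X)=\overline f=\overline w$.

(ii) For each list which is not $w$-optimal, fix a mixture with
$\bE\,w(X)>\overline w$. These finitely many strict inequalities persist under
all small perturbations of $w$. The second assertion is immediate.

(iii) Let $X_1$ be a mixture of the trace, and let $\tau$ be uniform on
$\{1,\dots,k\}$. Apply optimality to the mixture
$X_1\cup(S_\tau\setminus M_1)$.
\end{proof}

Given a $k$-hard function $w$, define a game on $D_m$ by $v(a\cup S)=w(S)$ and
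$v(N)=0$. Then
\begin{equation}\label{eq:hard}
\nu(v)>k.
\end{equation}
Indeed, a normal collection with at most $k$ members gives, after repetitions, a
splitting list. If its members were tight at some $x\in\cC(v)$, this list would
be $w$-optimal, by (i) applied to $S\mapsto x_a+x(S)$.

\begin{example}
Take $m=3$, and let $w$ be 1 on sets of even size and 0 on the others. For
$k=2$, a splitting list consists of two complementary sets, so
$\overline w=1/2$. A uniformly chosen set of even size is a mixture with
$\bE\,w(X)=1$. Hence $w$ is 2-hard, and $\nu^*(D_3)\geq3$ although $h=2$.
\end{example}

For larger $k$ we use the simple game whose minimal winning coalitions are the
hyperplanes of a finite projective space, in the spirit of Richardson
\cite{ric}. Let $q$ be a prime power, $d\geq1$, and let $\Pi$ be the set of
points of the projective space of dimension $d$ over the field with $q$
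elements. Then $|\Pi|<2q^d$, and any $d$ hyperplanes have a common point.

\begin{lemma}\label{lem:proj}
Suppose that $1/q\leq\gamma_\pi<1$ for all $\pi\in\Pi$. There is a random set
$Y\subseteq\Pi$ with $\bP(\pi\in Y)=\gamma_\pi$ for all $\pi$, which always
contains a hyperplane, and which equals any given hyperplane with positive
probability.
\end{lemma}
\begin{proof}
A uniformly chosen hyperplane contains each point with probability
$\rho=(q^d-1)/(q^{d+1}-1)<1/q$. Add to it each remaining point $\pi$,
independently, with probability $(\gamma_\pi-\rho)/(1-\rho)<1$.
\end{proof}

With $d=k$ and $q\geq k$, Lemma~\ref{lem:proj} implies that this simple game is
$k$-hard. However, it has at least $k^k$ elements, which only gives a bound of
order $\log m/\log\log m$. The field has to be large because an element may
belong to a single term of the list. We shall replace elements by blocks which
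are in a designated state in many terms, so that smaller fields can be used.

A \emph{gadget of strength $s$} on $M$ is a function $w:2^M\to\bR$, together
with a division of the subsets of $M$ into \emph{good} and \emph{bad} ones, such
that every $w$-optimal splitting list has at least one bad term and at least $s$
good terms. On a single element, $w=0$ is a gadget of strength 1, with
$\emptyset$ as the only bad set. A gadget of strength $k$ is $k$-hard, since a
list has only $k$ terms. The next lemma is the main step.

\begin{lemma}\label{lem:amp}
Suppose that there is a gadget of strength $s$ on $m$ elements. Let $q\geq k/s$
be a prime power, and let $1\leq d\leq k$. Then there is a gadget of strength
$d$ on fewer than $2q^dm$ elements.
\end{lemma}
\begin{proof}
Let $w$ be the given gadget, on the set $M$. Take $\Pi$ as above and fix a
hyperplane $H_0$. For $S\subseteq M\times\Pi$ put
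\[
S^\pi:=\{i\in M\mid(i,\pi)\in S\},\qquad
G(S):=\{\pi\in\Pi\mid S^\pi\text{ is good}\}.
\]
Define three functions on the subsets of $M\times\Pi$:
\begin{align*}
w_0(S)&:=\textstyle\sum_{\pi}w(S^\pi),\\
w_1(S)&:=1\text{ if $G(S)$ contains a hyperplane, and $0$ otherwise},\\
w_2(S)&:=1\text{ if $G(S)=H_0$, and $0$ otherwise}.
\end{align*}
Using Lemma~\ref{lem:opt}(ii), choose $\varepsilon_1$ for the pair $(w_0,w_1)$,
and then $\varepsilon_2$ for the pair $(w_0+\varepsilon_1w_1,w_2)$. The new
function is $W:=w_0+\varepsilon_1w_1+\varepsilon_2w_2$, and the new bad sets are
those with $G(S)=H_0$.

Let $(S_1,\dots,S_k)$ be a $W$-optimal splitting list. It is optimal for
$w_0+\varepsilon_1w_1$, hence for $w_0$. For each $\pi$, the list
$(S_1^\pi,\dots,S_k^\pi)$ is splitting, and it is $w$-optimal by
Lemma~\ref{lem:opt}(iii). Therefore the proportion $\gamma_\pi$ of indices $t$
with $\pi\in G(S_t)$ satisfies
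\begin{equation}\label{eq:gamma}
1/q\leq s/k\leq\gamma_\pi<1.
\end{equation}

Take $Y$ from Lemma~\ref{lem:proj}. Given $Y$, choose for each $\pi$ an index
$\tau_\pi$. It is uniform among the $t$ with $\pi\in G(S_t)$ if $\pi\in Y$, and
uniform among the other $t$ if $\pi\notin Y$. Define $X\subseteq M\times\Pi$ by
$X^\pi:=S^\pi_{\tau_\pi}$. Since $\bP(\pi\in Y)=\gamma_\pi$, each $\tau_\pi$ is
uniform on $\{1,\dots,k\}$. It follows that $X$ is a mixture of the list and
that $\bE\,w_0(X)=\overline{w_0}$. By construction, $G(X)=Y$.

Lemma~\ref{lem:opt}(ii) now gives $\overline{w_1}\geq\bE\,w_1(X)=1$. Thus every
$G(S_t)$ contains a hyperplane, and the expectation of
$(w_0+\varepsilon_1w_1)(X)$ equals the average of this function on the list. A
second application gives $\overline{w_2}\geq\bE\,w_2(X)=\bP(Y=H_0)>0$. So the
list has a bad term.

Suppose that it has fewer than $d$ good terms. Choose a hyperplane in $G(S_t)$
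for each good term. Together with $H_0$ these are at most $d$ hyperplanes, so
they have a common point $\pi$. This point lies in $G(S_t)$ for every $t$, which
contradicts $\gamma_\pi<1$ in \eqref{eq:gamma}.
\end{proof}

\begin{lemma}\label{lem:hard}
Let $k\geq1$ and $p=\lceil\log_2k\rceil$. There is a $k$-hard function on every
set of at least $2^{4k+p(p+3)/2}$ elements, and in particular on every set of at
least $64^k$ elements.
\end{lemma}
\begin{proof}
Put $s_j:=\lceil k/2^j\rceil$, so that $s_p=1$ and $s_0=k$. Start from the
gadget on one element. For $j=p,p-1,\dots,1$, apply Lemma~\ref{lem:amp} with
$s=s_j$, $q=2^j$ and $d=s_{j-1}$. We obtain a gadget of strength $k$ on $m$
elements, where
\[
\log_2m\leq\sum_{j=1}^p(1+js_{j-1})
\leq\sum_{j=1}^p(1+j)+k\sum_{j\geq1}\frac{j}{2^{j-1}}=\frac{p(p+3)}2+4k.
\]
By Lemma~\ref{lem:opt}(iii), a function remains $k$-hard when we add elements on
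which it does not depend. Finally $p(p+3)/2\leq2k$. This is trivial for $k=1$,
and otherwise $p(p+3)/2\leq2^p+2\leq2k$.
\end{proof}

\begin{theorem}\label{th:cube}
We have $\nu^*(D_m)\leq\lfloor\log_2m\rfloor+2$ for all $m\geq 1$, and
$\nu^*(D_m)\geq(\frac14-o(1))\log_2m$ as $m\to\infty$.
\end{theorem}
\begin{proof}
The lower bound follows from \eqref{eq:hard} and Lemma~\ref{lem:hard}. For the
upper bound, perform Step 1 of {\sc Algo} with $\ell(a)=0$, $\ell=1/2$ on $M$
and $\ell(b)=1$. Each proper coalition kills exactly one of $(a,i)$ and $(i,b)$.
So by \eqref{eq:dual}, $\lambda$ is a probability distribution on tight
coalitions, under which each arc is killed with probability $1/2$. Draw
$k=\lfloor\log_2m\rfloor+2$ coalitions independently from $\lambda$. The
probability that one of the $2m$ arcs survives is at most $2m\cdot2^{-k}<1$.
\end{proof}

This has a geometric counterpart. A simplex of a triangulation, of any
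dimension, is \emph{interior} if it is not contained in the boundary. The idea
of looking for a small one among the faces of a simplex containing the centre is
that of Develin \cite{dev} for the hypersimplex.

\begin{corollary}
Every triangulation of $[0,1]^m$ without new vertices has an interior simplex
with at most $\lfloor\log_2m\rfloor+2$ vertices. There are regular
triangulations without new vertices in which every interior simplex has at least
$(\frac14-o(1))\log_2m$ vertices.
\end{corollary}
\begin{proof}
A simplex is interior if and only if its vertices, seen as subsets of $M$, form
a splitting list. For the first assertion, write the centre of the cube as a
convex combination of the vertices of one simplex, and sample as above. For the
second, take a $k$-hard function $w$. By the proof of Lemma~\ref{lem:opt}(ii),
it remains $k$-hard after a small generic perturbation. The upper hull of the
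points $(1_S,w(S))$ then defines a regular triangulation. By
Lemma~\ref{lem:opt}(i), it has no interior simplex with at most $k$ vertices.
\end{proof}

\subsection{Layered hierarchies}
A hierarchy with a bottom and a top is \emph{layered} if every player of
$L_{t-1}$ is below every player of $L_t$, for $t=1,\dots,h$. For these
hierarchies, Theorem~\ref{th:up} gives the right order whatever the sizes of the
levels.

\begin{theorem}\label{th:lay}
For every layered hierarchy, $\Phi/25\leq\nu^*\leq2\Phi$.
\end{theorem}
\begin{proof}
Only the lower bound remains. Put $K_t:=L_0\cup\dots\cup L_t$,
$K_{-1}:=\emptyset$, and
\[
I_t:=\{K_{t-1}\cup S\mid S\subseteq L_t\}\qquad(0\leq t\leq h).
\]
These intervals cover $\cO(N)$ and overlap only at their ends. Let $P$ be the
set of odd or the set of even numbers in $\{1,\dots,h-1\}$, whichever has the
larger sum of the $\log_2n_t$. This sum is at least $(\Phi-h)/2$, and
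$|P|\leq h/2$.

Put $k_t:=\lfloor\frac16\log_2n_t\rfloor$. If $t\in P$ and $k_t\geq1$, take a
$k_t$-hard function $w_t$ on $2^{L_t}$ from Lemma~\ref{lem:hard}. Adding an
affine function, we may assume that $w_t(\emptyset)=w_t(L_t)=0$. For all other
$t$ take $w_t=0$. Then $v(K_{t-1}\cup S):=w_t(S)$ defines a game.

Let $\cN$ be normal and $x\in\cC_\cN(v)$. Fix $t\in P$, and let $c_t$ be the
number of members of $\cN$ strictly between $K_{t-1}$ and $K_t$. Let $\cS$ be
the family of those $S\subseteq L_t$ for which $K_{t-1}\cup S$ belongs to $\cN$
or is a tight end of $I_t$. Then $|\cS|\leq c_t+2$. We claim that each player of
$L_t$ belongs to some but not all members of $\cS$.

The game vanishes on $I_{t-1}$ and on $I_{t+1}$. So the tight coalitions in each
of these two intervals are closed under union and intersection: if $U,U'$ are
tight, the nonnegative numbers $x(U\cup U')$ and $x(U\cap U')$ have sum 0.

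Suppose that $j\in L_t$ is in no member of $\cS$. For each $i\in L_{t+1}$, some
$U_i\in\cN$ kills $(j,i)$. It cannot lie in $I_t$, so it lies in $I_{t+1}$. Then
$\bigcap_iU_i=K_t$ is tight and $L_t\in\cS$, a contradiction. Suppose next that
$i\in L_t$ is in all members of $\cS$. For each $j\in L_{t-1}$, some $U_j\in\cN$
kills $(j,i)$, and it must lie in $I_{t-1}$. Then $\bigcup_jU_j=K_{t-1}$ is
tight and $\emptyset\in\cS$, again a contradiction. This proves the claim.

The affine function $S\mapsto x(K_{t-1})+x(S)$ is at least $w_t$ and equals it
on $\cS$. By the claim, Lemma~\ref{lem:opt}(i) and the choice of $w_t$, we get
$|\cS|>k_t$. Hence $c_t\geq k_t-1\geq\frac16\log_2n_t-2$. Summing over $t\in P$
gives $\nu^*\geq(\Phi-h)/12-h$. Since $h\leq\nu^*$, we conclude that
$\Phi\leq12\nu^*+13h\leq25\nu^*$.
\end{proof}

\begin{corollary}
Let $n>h\geq2$. The maximum of $\nu^*$ over the hierarchies with $n$ players,
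height $h$, a bottom and a top is $\Theta(h\log(2n/h))$, with absolute
constants.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{th:up}. For the lower bound, take a layered
hierarchy whose $h-1$ middle levels have sizes as equal as possible. Each of
them satisfies $2n_t\geq\max\{2,n/(2h)\}$, so
$\log_2(2n_t)\geq\frac13\log_2(2n/h)$. Thus $\Phi\geq\frac h6\log_2(2n/h)$, and
Theorem~\ref{th:lay} applies.
\end{proof}

\section{The general case}\label{sec:gene}
We now consider an arbitrary hierarchy with at least one arc. It need not be
connected.

\subsection{A game which is nearly the worst}
The role played so far by the height is taken over by
\[
\mu:=\min\{g_\ell(J)\mid \ell\text{ is an integer-valued ranking and $J$ is a dijoin}\}.
\]
Let $u$ be the game with $u(S)=1$ if $\delta(S)\neq\emptyset$, and $u(S)=0$
otherwise. By \eqref{eq:z}, $z_J\in\cC(u)$ for every dijoin $J$, so $u$ is
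balanced.

\begin{theorem}\label{th:mu}
For every hierarchy with $r\geq1$ arcs, $\nu(u)=\mu$ and
\[
\mu\leq\nu^*\leq\mu\Big(1+\ln\frac r\mu\Big)\leq2\mu\ln n.
\]
\end{theorem}
\begin{proof}
We first show that $\nu(u)\geq\mu$. Let $\cN$ be a normal collection of size
$\nu(u)$ with a point $x\in\cC_\cN(u)$. By minimality, its members have nonempty
cuts. Put $\ell(i):=|\{S\in\cN\mid i\notin S\}|$. Then $g_\ell(e)$ is the number
of members of $\cN$ killing $e$, so $\ell$ is an integer-valued ranking.
Theorem~\ref{th:ly}, applied to $g_\ell$, gives coalitions $T_1,\dots,T_p$ with
$p\geq\mu$. Since $u\geq0$ and $u(N)=0$, we have $x\in\cC(0)$, so
$x=\sum_ef_ez_e$ with all $f_e\geq0$. Therefore
\[
|\cN|=\sum_{S\in\cN}x(S)=\sum_{e\in E}f_e\,g_\ell(e)
\geq\sum_{t=1}^px(T_t)\geq p\geq\mu.
\]

Conversely, let $\ell$ and $J$ attain $\mu$. Then $J$ has minimum weight for
$g_\ell$, and Theorem~\ref{th:ly} gives coalitions $T_1,\dots,T_\mu$. The
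function $\ell':=\ell+\sum_t1_{T_t}$ has gaps
$g_{\ell'}(e)=g_\ell(e)-|\{t\mid e\in\delta(T_t)\}|\geq0$. Hence
\[
0\leq g_{\ell'}(J)=\mu-\sum_{t=1}^\mu|J\cap\delta(T_t)|\leq0.
\]
So $g_{\ell'}$ vanishes on $J$, and each $\delta(T_t)$ meets $J$ exactly once.
The latter means that each $T_t$ is tight at $z_J\in\cC(u)$. Suppose that
$g_{\ell'}(e)>0$ for some arc $e=(j,i)$. Then
$\{i'\in N\mid\ell'(i')\leq\ell'(j)\}$ is a coalition, whose cut contains $e$
and consists of arcs on which $g_{\ell'}$ is positive. This cut misses $J$,
which is impossible. Thus $g_{\ell'}=0$, so each arc $e$ is killed by
$g_\ell(e)\geq1$ of the $T_t$. They form a normal collection, and
$\nu(u)\leq\mu$.

In particular $\mu\leq\nu^*\leq r$, which gives the middle inequality when
$\mu=r$. If $\mu<r$, apply Lemma~\ref{lem:algo} to $J$ and the ranking
$\theta\ell$, where $\theta=\ln(r/\mu)$. We get
$\nu^*\leq\theta\mu+r\exp(-\theta)=\mu(1+\theta)$. The last inequality holds
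because a Hasse diagram has no triangle, so that $r\leq n^2/4$.
\end{proof}

\begin{example}
If the Hasse diagram is a forest, each arc is a cut by itself, so
$\mu=\nu^*=r$. For instance, if one player is below $n-1$ incomparable players,
one equality makes the core bounded, but $n-1$ may be needed to keep it
nonempty.

If there are a bottom and a top, the height function and a directed path from
$a$ to $b$ give $\mu=h$. For the layered hierarchy with level sizes
$1,m,1,m,\dots,1$, we have $r=hm$ and $\Phi=h+\frac h2\log_2m$. By
Theorem~\ref{th:lay}, the bound $\mu(1+\ln(r/\mu))$ is then attained up to an
absolute constant.
\end{example}

\begin{remark}
{\sc Algo} uses only the fact that the recession cone is generated by the $z_e$.
Our upper bounds therefore hold for balanced games on any set system
$\cF\subseteq\cO(N)$ with the same recession cone as $\cO(N)$. This hypothesis
has to be checked even if $\cF$ is regular and $\cO(N)$ is its closure under
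union and intersection, despite Corollary~1 in the arXiv version of \cite{gra}.
The regular system $\{\emptyset,1,2,13,23,123,1234\}$ has the ray
$(1,1,-1,-1)$, which is negative on $13\cap23$.
\end{remark}

\subsection{A lower bound for hierarchies without isolated players}
The growth of $\nu^*$ with $n$ does not depend on a special shape of the
hierarchy. Isolated players must be excluded, since $\nu^*=0$ for an antichain.

\begin{theorem}\label{th:all}
Let $k\geq 1$. If no player is isolated and $n\geq4k(2k)^k$, then $\nu^*>k$.
Consequently, $\nu^*\geq(1-o(1))\ln n/\ln\ln n$, uniformly over all hierarchies
without isolated players.
\end{theorem}
\begin{proof}
Suppose that $\nu^*\leq k$, so that $h\leq k$ and $\mu\leq k$. The cuts of the
coalitions $\{j\}$, for $j$ minimal, are nonempty and pairwise disjoint. Every
dijoin meets all of them, so there are at most $\mu\leq k$ minimal players. The
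coalitions $N\setminus i$ give the same bound for maximal players. The other
players, at least $2k(2k)^k$ in number, lie in fewer than $k$ levels. One level
therefore contains at least $2(2k)^k$ of them. Choose a prime power $q$ with
$k\leq q\leq2k$. We can identify the points of the projective space of dimension
$k$ over the field with $q$ elements with an antichain $M$ of players, none of
which is minimal or maximal.

Call $i\in M$ \emph{free} for a coalition $S$ if $S$ contains all players
strictly below $i$ and no player strictly above $i$. This depends only on
$S\setminus M$. Adding or removing free players in any way gives again a
coalition. Let $G(S)$ be the set of $i\in M$ which belong to $S$ or are not free
for $S$. Put $v_0(S):=|S\setminus M|^2$. Put $v_1(S):=0$ if $G(S)$ contains a
hyperplane, and $v_1(S):=-1$ otherwise.

Let $v:=v_0+\varepsilon v_1$, with $\varepsilon$ given by
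Lemma~\ref{lem:opt}(ii) for the family $\cD=\cO(N)$ of subsets of $N$. Since
$G(\emptyset)=G(N)=M$, we have $v(\emptyset)=0$ and $v(N)=v_0(N)$. As
$v\leq v_0$, the vector $|N\setminus M|\,1_{N\setminus M}$ lies in $\cC(v)$. So
$v$ is balanced and $\nu(v)\leq k$. By Lemma~\ref{lem:opt}(i), some $v$-optimal
list $(S_1,\dots,S_k)$ kills all arcs. This list is $v_0$-optimal. Hence the
sets $S_t\setminus M$ form a chain, since otherwise replacing two terms by their
union and their intersection would increase $\overline{v_0}$.

Fix $i\in M$. Among the players covered by $i$, choose one, $j$, which belongs
to the fewest terms. By the chain property, a term containing $j$ contains all
players covered by $i$. Thus, for a term killing $(j,i)$, the player $i$ is free
and absent. Similarly, among the players covering $i$, choose one, $j'$, which
belongs to the most terms. For a term killing $(i,j')$, the player $i$ is free
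and present. Therefore, among the terms for which $i$ is free, the proportion
$\gamma_i$ of those containing $i$ satisfies $1/q\leq1/k\leq\gamma_i<1$.

Take $Y\subseteq M$ from Lemma~\ref{lem:proj}, and let $\tau$ be uniform on
$\{1,\dots,k\}$ and independent of $Y$. Obtain $X$ from $S_\tau$ by making each
free player present if it belongs to $Y$, and absent otherwise. Then $X$ is a
mixture of the list, $\bE\,v_0(X)=\overline{v_0}$, and $G(X)\supseteq Y$. By
Lemma~\ref{lem:opt}(ii), $\overline{v_1}\geq\bE\,v_1(X)=0$. So each $G(S_t)$
contains a hyperplane, and these $k$ hyperplanes have a common point $i$. This
player is free and absent for no term, which contradicts the previous paragraph.
\end{proof}

Two gaps remain. We do not know the exact constant, between $1/4$ and 1, in
Theorem~\ref{th:cube}. Nor do we know whether the factor $\ln\ln n$ can be
removed from Theorem~\ref{th:all}. By Theorem~\ref{th:cube}, no bound of larger
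order than $\log n$ can hold there.

\end{document}
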